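\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\md}[1]{\mathbf{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jc}{{\mathcal{J}^{\mathrm c}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\xmin}{|x^*|_{\min}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Thresholds for Signed Support Recovery\\ with the Exclusive Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
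\maketitle

\begin{abstract}
Signed support recovery by the exclusive group Lasso is studied in high-dimensional linear regression. For a fixed measurement matrix, nonasymptotic conditions for success and for failure are derived that hold along the whole regularization path. They relax the hypotheses of the consistency theorem of Gregoratti, Mestre and Buelga, and supply a condition missing from its statement. For Gaussian matrices with arbitrary covariance, the transition from failure to success is located by a Gaussian width. For independent entries and balanced groups, the number of observations needed by the optimally tuned estimator is determined with its exact constant, at every noise level. With $k$ active variables out of $p$ and moderate noise this number is of order $k\log p$, whereas earlier guarantees need at least order $k^2$. Finally, closed forms for one active variable per group show that the estimator is worse than the classic Lasso at high signal-to-noise ratio, and asymptotically optimal among all estimators at low signal-to-noise ratio.
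\end{abstract}

\section{Introduction}
In many regression problems the covariates come in known groups, and each group contributes to the response through only a few of its members. The exclusive group Lasso promotes this pattern by taking the $\ell_1$ norm inside each group and the $\ell_2$ norm across groups. The penalty appears in \citet{Kowalski09} and \citet{Zhou10}, and its estimation and prediction errors were studied by \citet{Campbell17}.

Whether the estimator selects the right variables is a more delicate question, because the threshold applied in each group depends on the estimate itself. \citet{GMB21} adapted the primal--dual witness method of \citet{Wainwright09} to give sufficient conditions for signed support consistency with a growing number of groups. More recently, \citet{Chew26} derived error bounds under sub-Gaussian designs and deduced sign recovery after an additional thresholding step. Neither result comes with a converse. Moreover, for a standard Gaussian matrix and $k$ groups with one active variable each, they require a number of observations $n$ of order at least $k^2$ and $k^2\log p$, respectively (see Section~\ref{sec:comparison}). The classic Lasso needs only about $2k\log(p-k)$ observations when the noise is small \citep{Wainwright09}. The available theory therefore cannot tell whether using the groups helps.

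This paper determines when the exclusive group Lasso recovers the signed support. Its main result, Theorem~\ref{thm:sharp}, identifies a number $n_\star$ such that a deterministic regularization parameter succeeds with $(1+\epsilon)n_\star$ observations, whereas with $(1-\epsilon)n_\star$ observations no point of the regularization path has the correct signs.

Section~\ref{sec:formulation} states the problem, and Section~\ref{sec:path} reduces it to a finite family of affine inequalities. Fixed measurement matrices are treated in Section~\ref{sec:fixed} and Gaussian ones in Section~\ref{sec:gauss}. Section~\ref{sec:comparison} evaluates the threshold and compares it with that of the Lasso, and Section~\ref{sec:conclusions} draws conclusions. The longer proofs are deferred to the appendices.

\section{Signed support recovery formulation}\label{sec:formulation}
We observe $\md y=\md A\md x^*+\md w\in\R^n$, where $\md A$ has columns $\md a_1,\dots,\md a_p$. The support of $\md x^*$ is $\J$, with $k=|\J|<p$. We write $s_i=\sign(x_i^*)$ and $\xmin=\min_{i\in\J}|x_i^*|$. Let $\G$ be a partition of $[p]$ into $m$ groups, and let $G_j$ be the group containing $j$. As in the consistency analysis of \citet{GMB21}, every group is active, that is, $k_G=|G\cap\J|\ge1$. The exclusive norm and its dual are
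\[
\Omega(\md x)=\Bigl(\sum_{G\in\G}\norm{\md x_G}_1^2\Bigr)^{1/2},\qquad
\Omega^*(\md u)=\Bigl(\sum_{G\in\G}\norm{\md u_G}_\infty^2\Bigr)^{1/2},
\]
and vectors indexed by $\J$ are padded with zeros when necessary. We consider the two problems
\[
(\mathrm P_\lambda)\quad\min_{\md x}\ \frac1{2n}\norm{\md y-\md A\md x}_2^2+\lambda\Omega(\md x),
\qquad
(\mathrm Q_\mu)\quad\min_{\md x}\ \frac1{2n}\norm{\md y-\md A\md x}_2^2+\frac\mu2\Omega^2(\md x).
\]
A problem \emph{succeeds} if it has a unique minimizer and that minimizer has the sign vector of $\md x^*$. It \emph{fails} if no minimizer has this sign vector. When $m=1$, $(\mathrm P_\lambda)$ is the classic Lasso.

Throughout, $\md g$ is a standard Gaussian vector and $\norm{\cdot}$ is the spectral norm. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

\subsection{Other approaches to support recovery}
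For the Lasso, sign consistency is governed by the irrepresentable condition \citep{ZhaoYu06,Wainwright09}. \citet{Graczyk23} express it as a noiseless recovery condition and extend it to other polyhedral penalties. We also take the noiseless problem as a reference, although $\Omega$ is not polyhedral. General penalties are covered in fixed dimension by \citet{Hejny24}.

Sharp Gaussian thresholds are known for the Lasso \citep{Wainwright09} and for the block $\ell_1/\ell_2$ and $\ell_1/\ell_\infty$ penalties \citep{OWJ11,NW11}. The last paper also shows that a structured penalty can be better or worse than the Lasso, depending on the regime. Gaussian widths of descent cones locate the transition for noiseless reconstruction \citep{ALMT14}. Sign recovery by a penalized estimator is a different event, and the width that appears below is a different one.

Finally, we compare Gaussian regression with a sequence model through a degrees-of-freedom correction. This idea comes from the literature on the debiased Lasso \citep{JM14,BZ22,CMW23}. Here we need the comparison to hold in an arbitrary seminorm, which is the content of Lemma~\ref{lem:gauss}.

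\section{Properties of the solution path}\label{sec:path}
Let $\md S\in\R^{k\times m}$ have entries $S_{iG}=s_i\mathbf 1\{i\in G\}$, $i\in\J$. Fix a positive semidefinite $p\times p$ matrix $\Sg$ with $\Sg_{\J\J}$ invertible. It will be either the Gram matrix or the row covariance of $\md A$. For $\mu>0$ and $\md v\in\R^p$, define
\[
\md x^\mu(\md v)=(\Sg_{\J\J}+\mu\md S\md S^\T)^{-1}(\Sg_{\J\J}\md x_\J^*+\md v_\J),\qquad
\md t^\mu(\md v)=\mu\md S^\T\md x^\mu(\md v).
\]
The \emph{slacks} are the following affine functions of $\md v$:
\begin{align*}
\ell_i^\mu(\md v)&=s_ix_i^\mu(\md v), && i\in\J,\\
\ell_G^\mu(\md v)&=t_G^\mu(\md v), && G\in\G,\\
\ell_{j\pm}^\mu(\md v)&=t_{G_j}^\mu(\md v)\pm\bigl[\Sg_{j\J}(\md x_\J^*-\md x^\mu(\md v))+v_j\bigr], && j\notin\J.
\end{align*}
We call those in the first line \emph{primal} and the others \emph{dual}, and denote the whole family by $\mathcal L_\mu$. The \emph{margin} of a slack $\ell$ is $\ell(\md 0)$. A value of $\mu$ is \emph{admissible} if all margins are positive.

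\begin{lemma}\label{lem:kkt}
Let $\md A_\J$ have full column rank and let $\mu,\kappa>0$. Set
\begin{equation}\label{eq:v}
\begin{gathered}
\check{\md x}=(\md A_\J^\T\md A_\J+n\kappa\mu\md S\md S^\T)^{-1}\md A_\J^\T\md y,\qquad
\md r=\md y-\md A_\J\check{\md x},\\
\md v=\frac{\md A^\T\md r}{n\kappa}-\Sg_{\cdot\J}(\md x_\J^*-\check{\md x}).
\end{gathered}
\end{equation}
Then $\check{\md x}=\md x^\mu(\md v)$. If all slacks are positive at $\md v$, then $(\mathrm Q_{\kappa\mu})$ succeeds, and so does $(\mathrm P_\lambda)$ with $\lambda=\kappa\norm{\md t^\mu(\md v)}_2$. If some slack is negative at $\md v$, then $(\mathrm Q_{\kappa\mu})$ fails. If $(\mathrm Q_\mu)$ fails for all $\mu>0$, then $(\mathrm P_\lambda)$ fails for all $\lambda>0$.
\end{lemma}

\begin{proof}
The subdifferential of $\Omega^2/2$ at $\md x$ consists of the vectors $\md u$ with $u_j=\norm{\md x_{G_j}}_1\sign(x_j)$ if $x_j\ne0$ and $|u_j|\le\norm{\md x_{G_j}}_1$ otherwise. It equals $\Omega(\md x)\partial\Omega(\md x)$. Hence a nonzero $\md x$ solves $(\mathrm Q_\mu)$ if and only if it solves $(\mathrm P_\lambda)$ with $\lambda=\mu\Omega(\md x)$. This proves the last assertion.

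The definition of $\check{\md x}$ is equivalent to
\begin{equation}\label{eq:stat}
\md A_\J^\T\md r/(n\kappa)=\mu\md S\md S^\T\check{\md x},
\end{equation}
and substitution in \eqref{eq:v} gives $\check{\md x}=\md x^\mu(\md v)$. The bracket in $\ell^\mu_{j\pm}(\md v)$ is then $\md a_j^\T\md r/(n\kappa)$. If $\md x$ has the correct signs, $\md S^\T\md x_\J$ lists the norms $\norm{\md x_G}_1$. Such an $\md x$ therefore solves $(\mathrm Q_{\kappa\mu})$ if and only if $\md x_\J=\check{\md x}$ and all $\ell^\mu_{j\pm}(\md v)\ge0$.

It remains to check uniqueness when all slacks are positive. In either problem, all minimizers have the same residual $\md r$. By the optimality conditions, a minimizer can be nonzero at $j$ only if $|\md a_j^\T\md r|$ is maximal within $G_j$. This excludes $j\notin\J$, and the rank assumption concludes the proof.
\end{proof}

\section{Support consistency for fixed matrices}\label{sec:fixed}
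In this section $\md A$ is deterministic and $\Sg=\md A^\T\md A/n$. Only two assumptions are made.
\begin{description}
\item[(H1)] The matrix $\md A_\J$ has full column rank, and $\norm{\md a_j}_2\le\sqrt n$ for all $j$.
\item[(H2)] For some $\sigma>0$ and all $\md f\in\R^n$, $\E\exp(\md f^\T\md w)\le\exp(\sigma^2\norm{\md f}_2^2/2)$.
\end{description}
Let $\Delta(\mu)$ be the smallest margin, after each primal margin $\ell_i^\mu(\md 0)$ has been divided by $[(\Sg_{\J\J}^{-1})_{ii}]^{1/2}$. This deterministic function decides the outcome along the entire path, except where it is comparable with the noise.

\begin{theorem}\label{thm:fixed}
Assume (H1)--(H2) and let $\epsilon>0$. With probability at least $1-Cp\exp(-cn\epsilon^2/\sigma^2)$, the following statements hold simultaneously.
\begin{enumerate}
\item[(a)] $(\mathrm Q_\mu)$ succeeds for every $\mu$ with $\Delta(\mu)\ge\epsilon$.
\item[(b)] $(\mathrm Q_\mu)$ fails for every $\mu$ with $\Delta(\mu)\le-\epsilon$. If this covers all $\mu>0$, then $(\mathrm P_\lambda)$ fails for all $\lambda>0$.
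\item[(c)] $(\mathrm P_\lambda)$ succeeds whenever there are $\mu_1<\mu_2$ with $\Delta\ge\epsilon$ on $[\mu_1,\mu_2]$, $\norm{\md t^{\mu_1}(\md 0)}_2\le\lambda/2$ and $\norm{\md t^{\mu_2}(\md 0)}_2\ge2\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

For small $\lambda$, the margins can be bounded through an irrepresentable condition. Define
\[
b_G=\frac{\norm{\md x_G^*}_1}{\Omega(\md x^*)},\qquad
\md F=\Sg_{\Jc\J}\Sg_{\J\J}^{-1}\md S,\qquad
C_\infty=\max_{\Omega^*(\md u)\le1}\norm{\Sg_{\J\J}^{-1}\md u_\J}_\infty,
\]
and let $\bar b$ be the largest entry of the vectors $\md b$ and $|\md F|\md b$, where $|\md F|$ is taken entrywise.

\begin{corollary}\label{cor:fixed}
Assume (H1)--(H2). Suppose that, for some $\gamma>0$,
\begin{equation}\label{eq:ic}
b_G-\max_{j\in G\setminus\J}|(\md F\md b)_j|\ge\gamma\quad\text{for all }G\in\G,
\qquad\text{and}\qquad
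0<\lambda\le\frac{\gamma\,\xmin}{24\,\bar b\,C_\infty},
\end{equation}
where an empty maximum is zero. Then $(\mathrm P_\lambda)$ succeeds with probability at least $1-Cp\exp(-cn\lambda^2\gamma^2/\sigma^2)$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

Let us compare this with the consistency theorem of \citet[Section~6]{GMB21}. Its incoherence assumption (A4) requires $|\Sg_{j\J}\Sg_{\J\J}^{-1}\md u_\J|<b_{G_j}-\gamma$ for \emph{every} $\md u$ in the dual unit ball. The first condition in \eqref{eq:ic} involves only $\md u_\J=\md S\md b$. That theorem also needs $C_\infty$ bounded, magnitudes bounded above and below, and numbers $k_G$ of the same order. None of this is assumed here.

Under those hypotheses $\bar b=O(m^{-1/2})$, so the second condition in \eqref{eq:ic} holds once $\lambda$ is below a constant multiple of $\gamma\sqrt m$. This is automatic when $\lambda\to0$ and $\gamma\asymp m^{-1/2}$. The probability $1-\exp(-n^\eta)$ announced there for $\lambda^2\gamma^2n^{1-\eta}\to\infty$ then follows, provided that the columns are normalized and $\log p=o(n\lambda^2\gamma^2)$. Conditions of these two kinds are used implicitly in the original proof.

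\begin{remark}\label{rem:counter}
The statement in \citet{GMB21} bounds $\lambda$ from above only by asking that $\lambda\to0$, and this is not enough. Take $p=n$, the groups $\{1,2,4\}$ and its complement, $\md x^*=(1,1,2,0,\dots,0)^\T$, and standard Gaussian noise. Let the columns other than $\md a_4$ be orthogonal with norm $\sqrt n$, and let $\md a_4=(1-n^{-1/4})(\md a_1+\md a_3)/2$. All hypotheses of that theorem hold with $\gamma=n^{-1/4}/2$, $\lambda=n^{-1/8}$ and $\eta<1/4$. By \eqref{eq:stat}, a solution of $(\mathrm P_\lambda)$ with the correct signs would have group thresholds
\[
t_1=\frac{\mu(2+O_P(n^{-1/2}))}{1+2\mu},\qquad t_2=\frac{\mu(2+O_P(n^{-1/2}))}{1+\mu},\qquad t_1^2+t_2^2=\lambda^2.
\]
Both $\mu$ and $t_2/t_1-1>0$ would then be of order $n^{-1/8}$. With probability tending to one, this contradicts the optimality condition $(1-n^{-1/4})(t_1+t_2)/2\le t_1$ for the fourth variable.
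\end{remark}

\section{Recovery thresholds for Gaussian matrices}\label{sec:gauss}
Exact constants can be obtained under the following model.
\begin{description}
\item[(H3)] The rows of $\md A$ are independent $\mathcal N(\md 0,\Sg)$ vectors with $\Sg\succ0$. The noise $\md w\sim\mathcal N(\md 0,\sigma^2\md I)$, $\sigma\ge0$, is independent of $\md A$.
\end{description}
For admissible $\mu$, the gauge of the polyhedron on which all slacks are nonnegative is the sublinear function
\[
\Gamma_\mu(\md v)=\max_{\ell\in\mathcal L_\mu}\Bigl(1-\frac{\ell(\md v)}{\ell(\md 0)}\Bigr)_+ .
\]
All slacks are positive if $\Gamma_\mu(\md v)<1$, and some slack is negative if $\Gamma_\mu(\md v)>1$. We associate with this gauge a Gaussian width and a fluctuation scale,
\[
\omega(\mu)=\E\,\Gamma_\mu(\Sg^{1/2}\md g),\qquad
\varsigma(\mu)=\max_{\ell\in\mathcal L_\mu}\frac{[\operatorname{Var}\ell(\Sg^{1/2}\md g)]^{1/2}}{\ell(\md 0)}.
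\]
For every $\mu>0$, we also define an effective noise level and a degrees-of-freedom factor,
\[
\nu^2(\mu)=\sigma^2+\norm{\Sg_{\J\J}^{1/2}(\md x_\J^*-\md x^\mu(\md 0))}_2^2,\qquad
\kappa(\mu)=1-\frac1n\tr\bigl[\Sg_{\J\J}(\Sg_{\J\J}+\mu\md S\md S^\T)^{-1}\bigr].
\]
If $k<n$, the map $\mu\mapsto\kappa(\mu)\mu$ is an increasing bijection of $(0,\infty)$, so it merely reparametrizes the path.

\begin{theorem}\label{thm:width}
Assume (H3), fix $\mu>0$, and omit it from $\omega,\varsigma,\nu,\kappa$.
\begin{enumerate}
\item[(a)] Let $\mu$ be admissible, $u\ge2$ and $\delta=\sqrt{(k+1+u^2)/n}\le c$. With probability at least $1-C\exp(-u^2/2)$, problem $(\mathrm Q_{\kappa\mu})$
\begin{align*}
\text{succeeds if}\quad&\sqrt n>\nu\,\bigl[\omega+C(\delta\omega+u\varsigma)\bigr],\\
\text{fails if}\quad&\sqrt n<\nu\,\bigl[\omega-C(\delta\omega+u\varsigma)\bigr].
\end{align*}
\item[(b)] If $\mu$ is not admissible, $(\mathrm Q_{\kappa\mu})$ fails with probability at least $1/2-o(1)$ as $k/n\to0$, uniformly in all other parameters.
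\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:width}.\end{proof}

The constants do not depend on the covariance, the partition, the signal or the noise level. Whenever $k=o(n)$ and $\varsigma=o(\omega)$, there is thus a sharp transition at $n=\nu^2\omega^2$. For example, if $\Sg=\md I$ and $\sigma=0$, then
\[
\lim_{\mu\to0}\nu^2\omega^2=\Bigl(\sum_{G\in\G}k_G\norm{\md x_G^*}_1^2\Bigr)\Bigl(\E\max_{j\notin\J}\frac{|g_j|}{\norm{\md x^*_{G_j}}_1}\Bigr)^2 .
\]
For one group this is asymptotic to $2k\log(p-k)$, the threshold of \citet{Wainwright09}. For several groups it quantifies the cost of unequal group norms.

We now return to $(\mathrm P_\lambda)$ and optimize over the path. Consider a sequence of problems indexed by $n$, in which $p$, $\G$, $\md x^*$ and $\sigma$ may all vary.
\begin{description}
\item[(H4)] We have $\Sg=\md I$, $p\to\infty$, $k\le p/2$ and $k/n\to0$. For a constant $K\ge1$, $\norm{\md x^*}_\infty\le K\xmin$ and $\max_Gk_G\le K\min_Gk_G$.
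\end{description}
The last two conditions are a scale-free form of assumption (A3) in \citet{GMB21}. The sizes of the groups and the noise level are unrestricted.

\begin{theorem}\label{thm:sharp}
Assume (H3)--(H4), fix $\epsilon\in(0,1)$, and let
\[
n_\star=\inf\{\nu^2(\mu)\,\omega^2(\mu):\ \mu\text{ admissible}\}.
\]
\begin{enumerate}
\item[(a)] If $n\ge(1+\epsilon)n_\star$, there is a deterministic sequence $\lambda_n$ such that $(\mathrm P_{\lambda_n})$ succeeds with probability tending to one.
\item[(b)] If $n\le(1-\epsilon)n_\star$, then with probability tending to one, $(\mathrm P_\lambda)$ and $(\mathrm Q_\mu)$ fail simultaneously for all $\lambda,\mu>0$.
\end{enumerate}
Moreover, $n_\star\asymp(k+\sigma^2/\xmin^2)\log p$, with constants depending only on $K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

Part (b) applies to every rule for choosing the regularization parameter, including rules that use both the data and $\md x^*$.

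\section{Comparison with the classic Lasso}\label{sec:comparison}
We evaluate $n_\star$ for the pattern that the penalty was designed to promote. There are $k$ groups of equal size, each containing one active entry of magnitude $a$, and $\log k/\log p\to\alpha\in(0,1)$. Let
\[
\rho=\frac{\sigma^2}{ka^2},\qquad\beta=\min\{\alpha,1/2\},\qquad\tau=\sqrt{\beta/(1-\beta)}.
\]
The inverse signal-to-noise ratio $\rho$ may depend on $n$.

\begin{corollary}\label{cor:explicit}
In this model, under (H3)--(H4), the following hold.
\begin{enumerate}
\item[(a)] The exclusive group Lasso has $n_\star=(1+o(1))\,c_{\rm excl}(\rho)\,2k\log p$, where
\[
c_{\rm excl}(\rho)=\begin{cases}
(1+\sqrt\rho)^2&\text{if }\rho\le\tau^4,\\
\bigl((1-\beta)^{1/3}+(\beta\rho)^{1/3}\bigr)^3&\text{if }\tau^4\le\rho\le\tau,\\
(1+\rho)\bigl(\sqrt\beta+\sqrt{1-\beta}\bigr)^2&\text{if }\rho\ge\tau.
\end{cases}
\]
\item[(b)] The classic Lasso has $n_\star=(1+o(1))\,c_{\rm Lasso}(\rho)\,2k\log p$, where $c_{\rm Lasso}(\rho)=1+\rho(1+\sqrt\alpha)^2$.
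\item[(c)] Let the active positions and signs be uniformly random, and fix $\epsilon\in(0,1)$. If $n\le(1-\epsilon)\rho(\sqrt\beta+\sqrt{1-\beta})^2\,2k\log p$, every estimator recovers the signed support with probability tending to zero, even if it knows $\G$, $a$ and $\sigma$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:explicit}.\end{proof}

The proof exhibits $c_{\rm excl}$ as an infimum of affine functions. Hence $c_{\rm excl}-c_{\rm Lasso}$ is concave. It vanishes at zero, is positive for small $\rho$ and is negative for large $\rho$, so it changes sign exactly once. For $\alpha=1/2$ this happens at $\rho=1/(\sqrt2-1/2)\approx1.09$.

At high signal-to-noise ratio, the exclusive penalty is therefore \emph{worse} than the Lasso, even on its ideal pattern. The reason is that the threshold of each group inherits the noise of its active entry. At low signal-to-noise ratio the same dependence is an advantage, since a weakly observed entry lowers its own threshold. For $\rho\ge\tau$, the estimator is within a factor $1+1/\rho$ of the bound in (c), and so it is optimal among all estimators as $\rho\to\infty$. In that limit the Lasso loses the factor $(1+\sqrt\alpha)^2/(\sqrt\beta+\sqrt{1-\beta})^2$, which approaches $2$ as $\alpha\to1$.

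The same model shows the distance from earlier guarantees. Assumption (A4) of \citet{GMB21} requires $\norm{(\md A_\J^\T\md A_\J)^{-1}\md A_\J^\T\md a_j}_2<k^{-1/2}$ for $j\notin\J$. The left-hand side is $(1+o_P(1))\sqrt{k/n}$, which forces $n\gtrsim k^2$. The error bound in Theorems 4.4 and 5.1 of \citet{Chew26} is at least of order $\Omega(\md x^*)\,\E\Omega^*(\md g)/\sqrt n\asymp ak\sqrt{\log p/n}$. It must be below $a/2$, which forces $n\gtrsim k^2\log p$. On the other hand, their thresholded estimator needs no irrepresentable condition, and their analysis covers designs and losses not considered here.

\section{Conclusions}\label{sec:conclusions}
Sign recovery by the exclusive group Lasso is governed by the margins of the noiseless problem. They give two-sided conditions for fixed matrices and exact thresholds for Gaussian ones, and they show that the benefit of the penalty depends on the noise level. Three questions are left open. For correlated Gaussian rows, the converse is proved for each deterministic parameter and not for the whole path at once. The Gaussian results assume that $k/n$ is small. Finally, the optimal parameter depends on $\md x^*$ and $\sigma$, and we have not given a data-driven rule that attains $n_\star$.

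\appendix
\section{General results}
\subsection{Notation and preliminary facts}
We use the following standard results. For (F1), (F2) and (F5), see \citet{BLM13} and \citet{Vershynin18}.
\begin{description}
\item[(F1)] If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(\md g)\le L^2$ and $\Pr(|f(\md g)-\E f(\md g)|>uL)\le2\exp(-u^2/2)$.
\item[(F2)] For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2\exp(-u^2/2)$.
\item[(F3)] If $\Phi$ is a Lipschitz map between Euclidean spaces and $N$ is a seminorm, then $\E N(\Phi(\md g)-\E\Phi(\md g))\le\frac\pi2\E N(\Phi'(\md g)\md g')$, where $\md g'$ is an independent copy of $\md g$ \citep[Theorem~2.2]{Pisier86}. Also, by Jensen's inequality, a centered Gaussian vector $\md h$ with covariance at most $L^2\md I$ satisfies $\E N(\md h)\le L\,\E N(\md g)$.
\item[(F4)] A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant (Kirszbraun's theorem).
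\item[(F5)] Under (H2), let $\mathcal T\subset\R^n$ be finite and contain $\md 0$, with covering numbers $\mathcal N(\zeta)$. Then $\max_{\md f\in\mathcal T}|\md f^\T\md w|\le C\sigma\bigl(\int_0^\infty\sqrt{\log\mathcal N(\zeta)}\,d\zeta+u\operatorname{diam}\mathcal T\bigr)$ with probability at least $1-2\exp(-u^2)$ (Dudley's inequality).
\end{description}

\subsection{Gaussian approximation in an arbitrary seminorm}
Let $d=k+1<n$, and let $[\md X,\widetilde{\md X}]$ be an $n\times(p+1)$ standard Gaussian matrix whose first block has $d$ columns. For a symmetric $d\times d$ matrix $0\preceq\md D\preceq\md I$ and $\md e\in\R^d$, define
\begin{equation}\label{eq:V}
\begin{gathered}
\kappa=1-\frac{\tr\md D}n,\qquad\md E=\frac{\md X^\T\md X}{n\kappa}-\md I,\qquad\hat{\md e}=(\md I+\md D\md E)^{-1}\md e,\\
V(\md D,\md e)=\sqrt n\,\Bigl(\md E\hat{\md e},\ \frac{\widetilde{\md X}^\T\md X\hat{\md e}}{n\kappa}\Bigr)\in\R^{p+1}.
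\end{gathered}
\end{equation}
The inverse exists almost surely, because $\md E\succ-\md I$ implies $\md I+\md D^{1/2}\md E\md D^{1/2}\succ0$. The map $V_0(\md e)=V(\md 0,\md e)$ is linear.

\begin{lemma}\label{lem:gauss}
Let $\norm{\md e}_2=1$, $u\ge2$ and $\delta=\sqrt{(d+u^2)/n}\le c$. Let $N$ be a $\varsigma$-Lipschitz seminorm on $\R^{p+1}$ with $\E N(\md g)\le\omega$. On a possibly enlarged probability space there is a standard Gaussian $\md g$ such that, with probability at least $1-C\exp(-u^2/2)$,
\begin{align}
N\bigl(V(\md D,\md e)-V_0(\md e)\bigr)&\le C\delta(\omega+u\varsigma),\label{eq:rem}\\
N\bigl(V_0(\md e)-\md g\bigr)&\le C(\delta\omega+u\varsigma).\label{eq:lead}
\end{align}
Moreover, $\E\norm{V_0(\md e)}_\infty^2\le C\log p$.
\end{lemma}

\begin{proof}
Pad $\md e$ with zeros and put $\chi=\norm{\md X\md e}_2/\sqrt n$. The matrix $[\md X,\widetilde{\md X}](\md I-\md e\md e^\T)$ is independent of $\md X\md e$. Therefore
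\[
V_0(\md e)=\sqrt n(\chi^2-1)\md e+\chi(\md I-\md e\md e^\T)\md g
\]
with $\md g$ standard Gaussian and independent of $\chi$. The moment bound follows. By (F1) and (F2), with the stated probability we have $|\chi-1|\le(1+u)/\sqrt n$, $|\md e^\T\md g|\le u$ and $N(\md g)\le\omega+u\varsigma$. Since $N(\md e)\le\varsigma$, this gives \eqref{eq:lead}.

To prove \eqref{eq:rem}, we may rotate $\R^d$ so that $\md D$ is diagonal. Set
\[
\md E_0=\md X^\T\md X/n-\md I,\qquad\md T=\md E(\md I+\md D\md E)^{-1},\qquad\md R=\md T-\md E_0,\qquad\mathcal E=\{\norm{\md E_0}\le3\delta\}.
\]
By (F2), $\Pr(\mathcal E)\ge1-2\exp(-u^2/2)\ge1/2$. We have $0\le\kappa^{-1}-1\le2\delta^2$, so on $\mathcal E$ we have $\norm{\md E}\le4\delta$ and $\norm{\md T}\le C\delta$. The first block of $V(\md D,\md e)-V_0(\md e)$ is $\sqrt n\,\md R\md e$.

\emph{Step 1: the mean of $\md R$.} Changing the sign of a column of $\md X$ preserves its law and the event $\mathcal E$, and conjugates $\md R$ by a diagonal sign matrix. Hence $\E[\md R\mathbf 1_{\mathcal E}]$ is diagonal, and its norm is at most $\varrho=\max_j\E[|R_{jj}|\mathbf 1_{\mathcal E}]$. We show that $\varrho\le C\delta/\sqrt n$ by a leave-one-out argument, as is customary for resolvents of random matrices.

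Let $\md M=(\md I+\md D\md E)^{-1}\md D$ and $\md H=\md X\md M\md X^\T/(n\kappa)$. With $\md Y=\md X\md D^{1/2}/\sqrt{n\kappa}$, we have $\md H=\md Y(\md I-\md D+\md Y^\T\md Y)^{-1}\md Y^\T$. Thus $0\preceq\md H\preceq\md I$, and $\md H$ has rank at most $d$. The identities $\md M=\md D-\md D\md T\md D$ and $\md M\md E=\md D\md T$ give
\begin{equation}\label{eq:trace}
\tr\md H=\tr[\md M(\md I+\md E)]=\tr\md D+\sum_iD_{ii}(1-D_{ii})T_{ii}.
\end{equation}
Fix $j$, and let a prime denote the same objects with $D_{jj}$ replaced by zero, keeping $\kappa$ and $\md E$ unchanged. Then $\md H'$ is independent of the $j$th column $\md z$ of $\md X$. Also,
\[
\md T'-\md T=\md T(\md D-\md D')\md T'.
\]
On $\mathcal E$ this matrix has rank at most one and norm at most $C\delta^2\le1$, and $|T'_{jj}-T_{jj}|\le C\delta|T_{jj}|$. Applying \eqref{eq:trace} to $\md D'$, we obtain on $\mathcal E$
\[
|\tr\md H'-\tr\md D|\le2+\sum_i|T_{ii}|.
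\]
Next, $\md T'=\md E-\md E\md M'\md E$, and the $j$th row and column of $\md M'$ vanish. Therefore $T'_{jj}=\md z^\T(\md I-\md H')\md z/(n\kappa)-1$, that is,
\[
n\kappa\,\bigl(T'_{jj}-(\md E_0)_{jj}\bigr)=\md z^\T\md B\md z,\qquad\md B=(1-\kappa)\md I_n-\md H'.
\]
Here $\tr\md B=\tr\md D-\tr\md H'$ and $\norm{\md B}_{\rm F}\le d/\sqrt n+\sqrt d\le2\sqrt d$. By independence, $\E|\md z^\T\md B\md z-\tr\md B|\le\sqrt{8d}$. Finally, $\E[|T_{ii}|\mathbf 1_{\mathcal E}]\le\varrho+\sqrt{2/n}$ for every $i$. Together these estimates yield
\[
\varrho\le C\Bigl(\delta+\frac dn\Bigr)\Bigl(\varrho+\sqrt{\frac2n}\Bigr)+\frac{C\sqrt d}n.
\]
For $\delta\le c$, this implies $\varrho\le C\delta/\sqrt n$.

\emph{Step 2: the first block.} We can write
\[
\md R=(\kappa^{-1}-1)(\md I+\md E_0)-\md E\md D\md E(\md I+\md D\md E)^{-1}.
\]
On the ball $\norm{\md E_0}\le3\delta$, this is a $C\delta$-Lipschitz function of $\md E_0$ in spectral norm. On $\mathcal E$, the map $\md X\mapsto\md E_0$ is $(4/\sqrt n)$-Lipschitz from Frobenius to spectral norm. By (F4), $\sqrt n\,\md R\md e$ coincides on $\mathcal E$ with a globally $C\delta$-Lipschitz map $\Phi(\md X)$.

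For every unit vector $\md f$, (F1) gives $|\E[\md f^\T(\Phi-\E\Phi)\mathbf 1_{\mathcal E}]|\le C\delta$. Step 1 gives $\norm{\E[\Phi\mathbf 1_{\mathcal E}]}_2\le C\delta$. Since $\Pr(\mathcal E)\ge1/2$, we get $\norm{\E\Phi}_2\le C\delta$. After padding $\Phi$ with zeros, (F3) gives $\E N(\Phi)\le C\delta(\omega+\varsigma)$. By (F1), $N(\Phi)\le C\delta(\omega+u\varsigma)$ with probability at least $1-2\exp(-u^2/2)$.

\emph{Step 3: the second block.} This block is $\widetilde{\md X}^\T\md X(\hat{\md e}/\kappa-\md e)/\sqrt n$. On $\mathcal E$ we have $\norm{\hat{\md e}/\kappa-\md e}_2\le C\delta$. Conditionally on $\md X\in\mathcal E$, the block is therefore centered Gaussian with covariance at most $C\delta^2\md I$. Facts (F3) and (F1) give the same bound as in Step 2.
\end{proof}

\section{Fixed matrices: Proofs}\label{app:fixed}
\subsection{Proof of Theorem~\ref{thm:fixed}}
Apply Lemma~\ref{lem:kkt} with $\kappa=1$, so that $\md v=\md A^\T\md w/n$. The fitted vector is $\md A_\J\check{\md x}=\md H_\mu\md y$, where
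\[
\md H_\mu=\md U\bigl(\md I+\mu\Sg_{\J\J}^{-1/2}\md S\md S^\T\Sg_{\J\J}^{-1/2}\bigr)^{-1}\md U^\T,\qquad\md U=\md A_\J(\md A_\J^\T\md A_\J)^{-1/2}.
\]
These matrices are ordered smoothers in the sense of \citet{Kneip94}. They share an eigenbasis, and their eigenvalues lie in $[0,1]$ in an order that does not depend on $\mu$. Hence every $\md H_\mu$ is a convex combination of fixed nested orthogonal projections $\md 0=\md P_0\preceq\md P_1\preceq\dots\preceq\md P_n=\md I$.

For $\md f\in\R^n$ and $l'\le l$, we have $\norm{\md P_l\md f-\md P_{l'}\md f}_2^2=\norm{\md P_l\md f}_2^2-\norm{\md P_{l'}\md f}_2^2$. The set $\{\md P_l\md f\}_l$ thus has diameter $\norm{\md f}_2$ and covering numbers at most $1+\norm{\md f}_2^2/\zeta^2$. If $\norm{\md f}_2\le n^{-1/2}$, (F5) gives
\[
\Pr\bigl(\max_l|\md f^\T\md P_l\md w|>\epsilon/8\bigr)\le C\exp(-cn\epsilon^2/\sigma^2).
\]
We take a union bound over at most $2p$ vectors $\md f$. These are the vectors $\md a_j/n$ and, for $i\in\J$, the $i$th column of $\md A_\J(\md A_\J^\T\md A_\J)^{-1}$ divided by $[(\Sg_{\J\J}^{-1})_{ii}]^{1/2}$.

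On the resulting event, and for all $\mu$, the noise changes each normalized primal slack by at most $\epsilon/8$. It changes each $\md a_j^\T\md r/n$ by $|\md a_j^\T(\md I-\md H_\mu)\md w|/n\le\epsilon/4$. By \eqref{eq:stat}, $t_G^\mu(\md v)=s_i\md a_i^\T\md r/n$ for any $i\in G\cap\J$. Therefore $|t_G^\mu(\md v)-t_G^\mu(\md 0)|\le\epsilon/4$, and every dual slack changes by at most $\epsilon/2$. Lemma~\ref{lem:kkt} now gives (a) and (b).

In (c), we have $t_G^\mu(\md 0)\ge\epsilon$ on $[\mu_1,\mu_2]$, so that $t_G^\mu(\md v)/t_G^\mu(\md 0)\in[3/4,5/4]$. Hence $\norm{\md t^{\mu_1}(\md v)}_2<\lambda<\norm{\md t^{\mu_2}(\md v)}_2$. By continuity, $\norm{\md t^\mu(\md v)}_2=\lambda$ for some $\mu\in[\mu_1,\mu_2]$. All slacks are positive there, so $(\mathrm P_\lambda)$ succeeds. \qed

\subsection{Proof of Corollary~\ref{cor:fixed}}
Put $\zeta=\lambda C_\infty/\xmin$, so that $\zeta\le\gamma/(24\bar b)\le1/24$. For $\lambda'\in[\lambda/2,2\lambda]$, let $\md x'\in\R^k$ solve the noiseless problem $(\mathrm P_{\lambda'})$ restricted to $\J$. Its optimality condition is $\md x'-\md x_\J^*=-\lambda'\Sg_{\J\J}^{-1}\md u$ with $\Omega^*(\md u)\le1$. Thus $\norm{\md x'-\md x_\J^*}_\infty\le2\zeta\xmin$.

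It follows that $\md x'$ has the correct signs, and that $b'_G=\norm{\md x'_G}_1/\Omega(\md x')$ satisfies $|b_G'-b_G|\le6\zeta b_G$. With $\mu=\lambda'/\Omega(\md x')$, we have
\[
\md x'=\md x^\mu(\md 0),\qquad\md t^\mu(\md 0)=\lambda'\md b',\qquad\Sg_{\Jc\J}(\md x_\J^*-\md x')=\lambda'\md F\md b'.
\]
The dual margins are therefore at least $\lambda'(\gamma-12\zeta\bar b)\ge\lambda\gamma/4$. Since $1\le(\Sg_{\J\J}^{-1})_{ii}\le C_\infty$ and $\gamma\le1$, the normalized primal margins are at least $\xmin/(2C_\infty)\ge\lambda\gamma/4$.

Finally, $\md t^\mu(\md 0)=(\md S^\T\Sg_{\J\J}^{-1}\md S+\mu^{-1}\md I)^{-1}\md S^\T\md x_\J^*$ has a norm that is continuous and strictly increasing in $\mu$. The values of $\mu$ obtained above thus fill an interval as in Theorem~\ref{thm:fixed}(c), with $\epsilon=\lambda\gamma/4$. \qed

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}
List the indices of $\J$ first, and write $\Sg=\Th^\T\Th$ with $\Th$ upper triangular. Then $\md A=\md Z\Th$, $\md A_\J=\md Z_\J\Th_{\J\J}$ and $\md w=\sigma\md z_0$, where $[\md z_0,\md Z]$ is standard Gaussian. Put $\md X=[\md z_0,\md Z_\J]$, $\widetilde{\md X}=\md Z_\Jc$ and
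\begin{equation}\label{eq:De}
\md D=0\oplus\Th_{\J\J}(\Sg_{\J\J}+\mu\md S\md S^\T)^{-1}\Th_{\J\J}^\T,\qquad
\md e=\nu^{-1}\bigl(\sigma,\ \Th_{\J\J}(\md x_\J^*-\md x^\mu(\md 0))\bigr).
\end{equation}
Here $\nu>0$ because $\md S^\T\md x_\J^*\neq\md 0$. We have $0\preceq\md D\preceq\md I$ and $\norm{\md e}_2=1$, and the $\kappa$ of \eqref{eq:V} equals $\kappa(\mu)$.

Apply Lemma~\ref{lem:kkt} with this $\kappa$, and let $\md h=\nu^{-1}(\sigma,\Th_{\J\J}(\md x_\J^*-\check{\md x}))$. Then $\md r=\nu\md X\md h$, and \eqref{eq:v} becomes
\[
\md v=\nu\,\Th^\T\Pi\Bigl(\md E\md h,\ \frac{\widetilde{\md X}^\T\md X\md h}{n\kappa}\Bigr),
\]
where $\Pi$ deletes the coordinate associated with $\md z_0$. The identity $\check{\md x}=\md x^\mu(\md 0)+(\Sg_{\J\J}+\mu\md S\md S^\T)^{-1}\md v_\J$ then reads $\md h=\md e-\md D\md E\md h$. Hence $\md h=\hat{\md e}$, and we obtain the exact representation
\begin{equation}\label{eq:rep}
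\md v=\frac\nu{\sqrt n}\,\Th^\T\Pi\,V(\md D,\md e).
\end{equation}

For (a), the seminorm $N(\md z)=\max_\pm\Gamma_\mu(\pm\Th^\T\Pi\md z)$ is $\varsigma$-Lipschitz and has $\E N(\md g)\le2\omega$. By sublinearity,
\[
\Bigl|\frac{\sqrt n}\nu\Gamma_\mu(\md v)-\omega\Bigr|\le N\bigl(V(\md D,\md e)-\md g\bigr)+\bigl|\Gamma_\mu(\Th^\T\Pi\md g)-\omega\bigr|.
\]
By Lemma~\ref{lem:gauss} and (F1), the right-hand side is at most $C(\delta\omega+u\varsigma)$ with the stated probability. The two conditions in (a) then give $\Gamma_\mu(\md v)<1$ and $\Gamma_\mu(\md v)>1$, respectively, and Lemma~\ref{lem:kkt} applies.

For (b), choose a slack with nonpositive margin. Its linear part is nonzero. By \eqref{eq:rep}, there is a deterministic unit vector $\md f$ such that this slack is negative whenever $\md f^\T V(\md D,\md e)<0$. Apply \eqref{eq:rem} with $N(\md z)=|\md f^\T\md z|$ and $u=(n/k)^{1/8}$ to get $\md f^\T V(\md D,\md e)=\md f^\T V_0(\md e)+o_P(1)$. The variable $\md f^\T V_0(\md e)$ is a normalized sum of $n$ independent, identically distributed, centered variables with variance in $[1,2]$ and bounded third absolute moment. The Berry--Esseen theorem completes the proof. \qed

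\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
In this appendix, constants may depend on $K$, and $n$ is large. We rescale so that $\xmin=1$ and put $\Lambda=\sqrt{2\log p}$. Both $\E\norm{\md g}_\infty$ and $\E\norm{\md g_\Jc}_\infty$ equal $(1+o(1))\Lambda$.

\subsection{The slacks and the order of $n_\star$}
Let $q=\min_Gk_G$. We index the path by $\theta=\mu q/(1+\mu q)\in(0,1)$ and define
\[
\pi_G=\frac{\mu k_G}{1+\mu k_G}=\frac\theta{\theta+(1-\theta)q/k_G},\qquad
\bar v_G=\frac1{k_G}\sum_{i\in G\cap\J}s_iv_i,\qquad\bar x_G=\frac{\norm{\md x_G^*}_1}{k_G}\in[1,K].
\]
The ratio $\pi_G/\theta$ lies in $[1,k_G/q]\subset[1,K]$, and its logarithmic derivative is bounded in modulus by $K$. Since $\Sg=\md I$, the slacks are
\begin{equation}\label{eq:slacks}
\ell_G^\theta(\md v)=\pi_G(\bar x_G+\bar v_G),\qquad
\ell_i^\theta(\md v)=|x_i^*|+s_iv_i-\ell_{G_i}^\theta(\md v),\qquad
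\ell_{j\pm}^\theta(\md v)=\ell_{G_j}^\theta(\md v)\pm v_j.
\end{equation}
All dual margins lie in $[\theta,K^2\theta]$. For $\theta\le\theta_0:=1/(2K^2)$, all primal margins are at least $1/2$.

If $\theta'=(1-\xi)\theta$ with $\xi\in(0,1)$, then $\xi_G:=1-\pi_G(\theta')/\pi_G(\theta)$ equals $\xi\,(q/k_G)\,\pi_G(\theta')/\theta'$, and so lies in $[\xi/K,\xi]$. For $i,j\in G$,
\begin{equation}\label{eq:shift}
\ell_G^{\theta'}=(1-\xi_G)\ell_G^\theta,\qquad
\ell_i^{\theta'}=\ell_i^\theta+\xi_G\ell_G^\theta,\qquad
\ell_{j\pm}^{\theta'}(\md v)=(1-\xi_G)\ell_{j\pm}^\theta(\md v)\pm\xi_Gv_j.
\end{equation}

The function $\nu^2(\theta)=\sigma^2+\sum_Gk_G\pi_G^2\bar x_G^2$ is increasing, and
\begin{equation}\label{eq:nu}
\theta^2(\sigma^2+k)\le\nu^2(\theta)\le K^2(\sigma^2+k).
\end{equation}
Consider the index $j$ attaining $\norm{\md g_\Jc}_\infty$. It is independent of $\md g_\J$, so $\pi_{G_j}\bar g_{G_j}$ has mean zero. The corresponding slack shows that, for admissible $\theta$,
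\begin{equation}\label{eq:omlow}
\theta\,\omega(\theta)\ge\Lambda/(2K^2).
\end{equation}
Also, $\Gamma_{\theta_0}(\md g)\le2\norm{\md g}_\infty/\theta_0$. These bounds and \eqref{eq:nu} prove that $n_\star\asymp(\sigma^2+k)\Lambda^2$. In particular,
\begin{equation}\label{eq:Ybound}
\theta\sqrt{n_\star}/\nu(\theta)\le C\Lambda\qquad\text{for all }\theta.
\end{equation}

\subsection{Uniform approximation along the path}
For $Y>0$ and $\md z\in\R^p$, let $\Psi(\theta,Y,\md z)$ be the minimum of the numbers $Y\ell(\theta\md z/Y)$, for $\ell$ primal, and $(Y/\theta)\ell(\theta\md z/Y)$, for $\ell$ dual. Explicitly, for $i,j\in G$, these numbers are
\[
Y(|x_i^*|-\pi_G\bar x_G)+\theta(s_iz_i-\pi_G\bar z_G),\qquad
Y\frac{\pi_G}\theta\bar x_G+\pi_G\bar z_G,\qquad
Y\frac{\pi_G}\theta\bar x_G+\pi_G\bar z_G\pm z_j.
\]
Consequently,
\begin{equation}\label{eq:lip}
|\Psi(\theta,Y,\md z)-\Psi(\theta',Y',\md z')|\le C|\theta-\theta'|(Y+\norm{\md z}_\infty)+C|Y-Y'|+2\norm{\md z-\md z'}_\infty,
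\end{equation}
and $\operatorname{Var}\Psi(\theta,Y,\md g)\le4$ by (F1).

Let $\md D_\theta,\md e_\theta$ be as in \eqref{eq:De}, and set $\md z_\theta=\Pi V(\md D_\theta,\md e_\theta)$ and $Y_\theta=\theta\sqrt n/\nu(\theta)$. By \eqref{eq:rep}, the vector in Lemma~\ref{lem:kkt} is $\md v_\theta=\theta\md z_\theta/Y_\theta$. The outcome at $\theta$ is thus decided by the sign of $\Psi(\theta,Y_\theta,\md z_\theta)$. We claim that, for every fixed $B$,
\begin{equation}\label{eq:unif}
\sup_{0<\theta<1,\ 0<Y\le B\Lambda}\bigl|\Psi(\theta,Y,\md z_\theta)-\E\Psi(\theta,Y,\md g)\bigr|=o_P(\Lambda).
\end{equation}

First, the curve $\md e_\theta=(\sigma,\md S\md t^\theta(\md 0))/\nu(\theta)$ has length at most $K+\pi/2$. Indeed, its angle with the first axis is monotone. The direction of its second block moves with speed at most $K$, by the bound on the logarithmic derivative of $\pi_G/\theta$. Also, $\md D_\theta$ is $C$-Lipschitz in $\theta$, since its eigenvectors are fixed and its nonconstant eigenvalues are the numbers $1-\pi_G$.

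Take $u^2=4\log(2k)+\min\{n,\log p\}^{1/2}$. Then $u\to\infty$, $u=O(\Lambda)$, $\delta\to0$ and $ku\exp(-u^2/2)\to0$. The curve $(\md D_\theta,\md e_\theta)$ has a $1/(ku)$-net of $O(ku)$ points. Apply \eqref{eq:rem} with $N=\norm{\cdot}_\infty$ at each of them. With probability tending to one, $\norm{V(\md D_\theta,\md e_\theta)-V_0(\md e_\theta)}_\infty\le C\delta\Lambda$ on the net.

On the event $\mathcal E$ from the proof of Lemma~\ref{lem:gauss}, formula \eqref{eq:V} shows that $V$ is a Lipschitz function of $\md D$ and the unit vector $\md e$, with values in $\ell_\infty$. Its constant is at most
\[
C\bigl(\sqrt n\,\delta+\max_{j\notin\J}\norm{\md X^\T\md a_j}_2/\sqrt n\bigr)=O_P(\sqrt k+\Lambda),
\]
where we used (F1) conditionally on $\md X$. Since $(\sqrt k+\Lambda)/(ku)=o(\Lambda)$, we conclude that
\begin{equation}\label{eq:unifrem}
\sup_\theta\norm{\md z_\theta-\Pi V_0(\md e_\theta)}_\infty=o_P(\Lambda).
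\end{equation}

Next, let $\upsilon(\theta)$ be arclength along $\md e_\theta$, with unit tangent $\dot{\md e}$. The moment bound in Lemma~\ref{lem:gauss} shows that $W^2=\int\norm{V_0(\dot{\md e})}_\infty^2\,d\upsilon$ has expectation $O(\Lambda^2)$. By linearity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:holder}
\norm{V_0(\md e_\theta)-V_0(\md e_{\theta'})}_\infty\le W\,|\upsilon(\theta)-\upsilon(\theta')|^{1/2}.
\end{equation}
In particular, $\sup_\theta\norm{V_0(\md e_\theta)}_\infty=O_P(\Lambda)$.

Fix $\zeta\in(0,1)$. The bounded set of triples $(\theta,\upsilon(\theta),Y/\Lambda)$ has a deterministic $\zeta$-net whose size is bounded in $n$. At each point of this net, \eqref{eq:lead} and the variance bound give $\Psi(\theta,Y,\Pi V_0(\md e_\theta))=\E\Psi(\theta,Y,\md g)+o_P(\Lambda)$. By \eqref{eq:lip} and \eqref{eq:holder}, moving to the nearest point of the net costs at most $\sqrt\zeta\,O_P(\Lambda)$, where the $O_P$ term does not depend on $\zeta$. Letting $n\to\infty$ and then $\zeta\to0$, and using \eqref{eq:unifrem}, proves \eqref{eq:unif}.

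\subsection{Failure below the threshold}
Let $n\le(1-\epsilon)n_\star$, so that $Y_\theta\le C\Lambda$ by \eqref{eq:Ybound}. We show that, for a small $\zeta>0$ depending only on $\epsilon$ and $K$,
\begin{equation}\label{eq:neg}
\E\Psi(\theta,Y_\theta,\md g)\le-\zeta\Lambda\qquad\text{for all }\theta.
\end{equation}
Part (b) then follows from \eqref{eq:unif}, Lemma~\ref{lem:kkt} and the surjectivity of $\mu\mapsto\kappa(\mu)\mu$.

Suppose that \eqref{eq:neg} is violated at some $\theta$. The argument for \eqref{eq:omlow} gives $\E\Psi\le K^2Y_\theta-\Lambda/2$, so $Y_\theta\ge c\Lambda$. Put $\md v=\theta\md g/Y_\theta$ and $\Xi=\max\{-\Psi(\theta,Y_\theta,\md g),0\}/Y_\theta$. By the variance bound, $\E\Xi\le(\zeta\Lambda+2)/Y_\theta\le C\zeta$. At $\md v$, the primal slacks are at least $-\Xi$ and the dual ones at least $-\theta\Xi$. Taking expectations, the primal margins at $\theta$ are at least $-C\zeta$.

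Let $\xi=\sqrt\zeta$ and $\theta'=(1-\xi)\theta$. The dual margins at $\theta'$ are at least $\theta/2$. The primal margins at $\theta'$ are at least $1/2$ if $\theta\le\theta_0$. Otherwise, by \eqref{eq:shift}, they are at least $-C\zeta+\xi\theta_0/K$. In both cases they are at least $c\xi$ for small $\zeta$, so $\theta'$ is admissible.

Again by \eqref{eq:shift}, the primal slacks at $(\theta',\md v)$ are at least $-2\Xi$, and the dual ones are at least $-\theta\Xi-\xi\theta\norm{\md g}_\infty/Y_\theta$. Therefore
\[
\Gamma_{\theta'}(\md v)\le1+C\,\Xi/\xi+C\xi\norm{\md g}_\infty/\Lambda.
\]
Since $\md v=\nu(\theta)\md g/\sqrt n$ and $\nu(\theta')\le\nu(\theta)$, taking expectations gives
\[
(1-\epsilon)^{-1/2}\le\sqrt{n_\star/n}\le\nu(\theta')\omega(\theta')/\sqrt n\le1+C\sqrt\zeta.
\]
This is false for small $\zeta$, which proves \eqref{eq:neg}.

\subsection{Success above the threshold}
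Let $n\ge n_1:=(1+\epsilon)n_\star$. Choose an admissible $\theta_*$ with $\nu^2(\theta_*)\omega^2(\theta_*)\le(1+\epsilon/4)n_\star$. For $\xi\in(0,1/4)$, let $I=[(1-2\xi)\theta_*,(1-\xi)\theta_*]$. By \eqref{eq:shift} and the same two cases as above, every $\theta\in I$ is admissible, with primal margins at least $c\xi$.

By \eqref{eq:shift}, each ratio $\ell(\md g)/\ell(\md 0)$ at $\theta\in I$ is a convex combination of such ratios at $\theta_*$, up to a term of modulus at most $2\xi\norm{\md g}_\infty/\theta$. With \eqref{eq:omlow}, this gives $\omega(\theta)\le(1+C\xi)\omega(\theta_*)$. We fix $\xi$, depending only on $\epsilon$ and $K$, so that
\[
\nu^2(\theta)\omega^2(\theta)\le(1+\epsilon/2)n_\star\qquad\text{for all }\theta\in I.
\]

Put $Y'_\theta=\theta\sqrt{n_1}/\nu(\theta)\le Y_\theta$. By \eqref{eq:omlow} and \eqref{eq:Ybound}, $c\Lambda\le Y'_\theta\le C\Lambda$ on $I$. Define $\zeta>0$ by $(1-2\zeta)=\sqrt{(1+\epsilon/2)/(1+\epsilon)}$. Then $\E\Gamma_\theta(\theta\md g/Y'_\theta)\le1-2\zeta$. By Markov's inequality, $\Gamma_\theta(\theta\md g/Y'_\theta)\le1-\zeta$ with probability at least $\zeta$. On this event every slack is at least $\zeta$ times its margin, so $\Psi(\theta,Y'_\theta,\md g)\ge c\zeta\xi\Lambda$. Chebyshev's inequality now yields
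\[
\E\Psi(\theta,Y'_\theta,\md g)\ge c\zeta\xi\Lambda-2/\sqrt\zeta\qquad\text{for all }\theta\in I.
\]
For admissible $\theta$, the function $\Psi$ increases with $Y$. By \eqref{eq:unif}, with probability tending to one, all slacks are positive at $(\theta,\md v_\theta)$ for all $\theta\in I$.

On this event, $(\mathrm P_\lambda)$ succeeds for every value taken on $I$ by the continuous function $\hat\lambda(\theta)=\kappa(\theta)\norm{\md t^\theta(\md v_\theta)}_2$. It remains to find a deterministic value among these. From \eqref{eq:slacks},
\[
\norm{\md t^\theta(\md v)-\md t^\theta(\md 0)}_2\le K\theta\norm{\md v_\J}_2/\sqrt q,\qquad\norm{\md t^\theta(\md 0)}_2\ge\theta\sqrt m,\qquad mq\ge k/K.
\]
By \eqref{eq:rep} and (F2), $\norm{(\md v_\theta)_\J}_2=O_P(\nu\sqrt{k/n})$. By \eqref{eq:nu} and the order of $n_\star$, $\nu/\sqrt n\le C/\Lambda$. Since $\kappa\to1$, at both endpoints of $I$ we have $\hat\lambda(\theta)=(1+o_P(1))\norm{\md t^\theta(\md 0)}_2$. By \eqref{eq:shift}, the ratio of the two deterministic endpoint norms is at most $1-\xi/K$. Their geometric mean $\lambda_n$ therefore lies in $\hat\lambda(I)$ with probability tending to one. \qed

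\section{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}
Take $a=1$. For both estimators $\pi_G=\theta$, every $\theta\in(0,1)$ is admissible, and $\nu^2=k(\rho+\theta^2)$.

(a) Let $i(G)$ be the active index of $G$. By \eqref{eq:slacks}, $\theta\Gamma_\theta(\md g)$ is the positive part of
\[
M_\theta=\max_{G\in\G}\bigl(\norm{\md g_{G\setminus\J}}_\infty-\theta s_{i(G)}g_{i(G)}\bigr).
\]
This is the maximum in a two-level generalized random energy model \citep{Derrida85}, and we include the short computation. For fixed $x,y\ge0$, a given group satisfies $\norm{\md g_{G\setminus\J}}_\infty\ge x\Lambda$ and $-s_{i(G)}g_{i(G)}\ge y\Lambda$ with probability $p^{-y^2-(x^2-1+\alpha)_++o(1)}$. There are $p^{\alpha+o(1)}$ independent groups. The probability that some group satisfies both inequalities thus tends to one if $y^2+(x^2-1+\alpha)_+<\alpha$, and to zero if the reverse strict inequality holds. Groups with $s_{i(G)}g_{i(G)}>0$ contribute at most $(1+o_P(1))\Lambda$. A finite grid in $(x,y)$ therefore gives, in probability,
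\[
\frac{M_\theta}\Lambda\to\psi(\theta)=\max_{x^2+y^2\le1,\ y^2\le\alpha}(x+\theta y)=
\begin{cases}\sqrt{1+\theta^2}&\text{if }0\le\theta\le\tau,\\ \sqrt{1-\beta}\,(1+\tau\theta)&\text{if }\tau\le\theta\le1.\end{cases}
\]
We have $|M_\theta|\le2\norm{\md g}_\infty$, and $M_\theta$ is $\norm{\md g}_\infty$-Lipschitz in $\theta$. The convergence therefore holds in $L^1$, uniformly on $[0,1]$. Hence, uniformly in $\rho$,
\[
n_\star=(1+o(1))\,2k\log p\,\inf_{0<\theta\le1}\Bigl(1+\frac\rho{\theta^2}\Bigr)\psi^2(\theta).
\]
For $\rho=0$ the infimum is $1$. For $\rho>0$, the logarithm of the objective is convex and differentiable in $\log\theta$. Its minimizer is $\theta=\rho^{1/4}$ if $\rho\le\tau^4$, $\theta=(\rho/\tau)^{1/3}$ if $\tau^4\le\rho\le\tau$, and $\theta=1$ otherwise. Substitution gives $c_{\rm excl}$.

(b) Apply Theorem~\ref{thm:sharp} to the partition with the single group $G=[p]$. Now
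\[
\theta\Gamma_\theta(\md g)=\max\Bigl\{0,\ \norm{\md g_\Jc}_\infty-\theta\bar g_G,\ \frac\theta{1-\theta}\max_{i\in\J}(\theta\bar g_G-s_ig_i)\Bigr\}.
\]
In $L^1$ we have $\bar g_G\to0$, $\norm{\md g_\Jc}_\infty/\Lambda\to1$ and $\max_{i\in\J}(-s_ig_i)/\Lambda\to\sqrt\alpha$. Uniformly in $\theta$ and $\rho$, it follows that
\[
\nu^2\omega^2=(1+o(1))\,2k\log p\,(\rho+\theta^2)\max\Bigl\{\frac1{\theta^2},\frac\alpha{(1-\theta)^2}\Bigr\}.
\]
The leading term is minimized at $\theta=1/(1+\sqrt\alpha)$, which gives $c_{\rm Lasso}$.

(c) The hypothesis forces $\sigma>0$. Under the uniform prior, the probability of recovery is maximized by minimizing $\norm{\md y-\md A\md x}_2$ over the possible signals. Condition on $\md x^*$. The variables $g_j=\md a_j^\T\md w/\norm{\md w}_2$ are independent standard Gaussians. Choose the group $G$ and the inactive index $j$ that attain $M_1$, and put $i=i(G)$.

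Moving the active entry from $i$ to $j$, with sign $\sign(g_j)$, changes the squared residual norm by $\norm{\md h}_2^2-2\norm{\md w}_2M_1$, where $\md h=\sign(g_j)\md a_j-s_i\md a_i$. Given $\md w$, the components of the columns orthogonal to $\md w$ are independent of this choice. Hence $\norm{\md h}_2^2-M_1^2$ is distributed as $2\chi^2_{n-1}$. Since $\log p=o(n)$, we get $\norm{\md h}_2^2=2n(1+o_P(1))$. On the other hand,
\[
2\norm{\md w}_2M_1=2\sigma\sqrt n\,\Lambda\bigl(\psi(1)+o_P(1)\bigr)\ge\frac{2n(1+o_P(1))}{\sqrt{1-\epsilon}},
\]
because $\psi(1)=\sqrt\beta+\sqrt{1-\beta}$. With probability tending to one, a wrong signal thus has a strictly smaller residual than $\md x^*$. \qed

\end{document}
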